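\documentclass[10pt,twocolumn,prx]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Phases of Thermodynamic Networks:\\ The Exact Driving Needed for Universality and for Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far from equilibrium a thermodynamic network must be driven in order to compute. The driving is the range of the potentials imposed on the network. For enzymatic networks with substrate inhibition we find two sharp thresholds, taken over all sizes, topologies and rate constants. Up to $k_BT\ln 2$, these networks approximate exactly the continuous monotone functions. Above it they approximate all continuous functions within the imposed range, using one edge with negative differential conductance and no amplifier. Below $k_BT\ln 9$, every network relaxes to a unique steady state from every initial condition. Above it, networks can store bits, oscillate and reproduce any hyperbolic attractor. We also obtain the exact thresholds for higher-order inhibition and for quantum dots. Each platform therefore has a window of driving in which computation is universal and no choice of parameters can destabilize it.
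\end{abstract}

\maketitle

\section{Introduction}

A system that computes by relaxing faces two opposing demands. It must be driven hard enough to respond to its inputs in a complicated way. It must also settle to an answer that does not depend on where it started, and strong driving tends to produce multistability and oscillations. It is not evident that any level of driving meets both demands for all the networks that a training algorithm might visit.

Thermodynamic networks, introduced by Lipka-Bartosik \emph{et al.}~\cite{LB}, give this problem a precise form. They consist of reservoirs that exchange a conserved quantity through two-terminal channels. Ref.~\cite{LB} showed that non-monotone computation requires negative differential conductance (NDC). It also proved universal approximation, assuming differential conductances tunable to any real value, channels with an odd characteristic, and a rescaling of inputs and outputs. Relaxation to a steady state was assumed, although multistable solutions appeared in training. The authors asked whether full expressivity has a minimal energetic cost.

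Several neighbouring results are known. Resistive networks are universal when supplied with amplifiers~\cite{SM}. Networks of monotone resistors alone approximate exactly the continuous functions that are monotone and shift-equivariant~\cite{vW}. Limits on the expressivity of driven Markov networks were found in Ref.~\cite{Floyd}, and the onset of negative response in small reaction schemes was studied in Ref.~\cite{Falasco}. The driving force bounds the region in which steady states can lie~\cite{Liang}, but such bounds do not count the steady states. As for relaxation, the classical theory of compartmental systems assumes monotone currents~\cite{JS}. The Glansdorff--Prigogine criterion~\cite{GP} gives stability close to equilibrium, within a distance that depends on the system.

In this work we find the exact cost for both platforms of Ref.~\cite{LB} at uniform temperature. As the driving $\Delta$ grows, the networks pass through three phases. For $\Delta\le\Delta_1$ they compute all monotone functions and no others. For $\Delta_1<\Delta<\Delta_2$ they compute all continuous functions, and still every network forgets its initial state. For $\Delta>\Delta_2$ they support memory, clocks and chaos. For ordinary substrate inhibition,
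\begin{equation}
\Delta_1=k_BT\ln2,\qquad \Delta_2=k_BT\ln9 .
\end{equation}

Two of the ingredients do not depend on the platform. One is a classification of the computable functions, in which a single NDC edge, however weak, makes the difference between monotone and universal computation. The other derives global relaxation from a linear inequality at steady states, by turning a trajectory of one network into a steady state of a larger one.

\section{Thermodynamic networks at bounded driving}

\subsection{Network structure and driving}

We set $k_BT=1$. A \emph{channel} whose ends have potentials $u$ and $v$ carries the current
\begin{equation}\label{eq:channel}
I(u,v)=(u-v)\,g_I(u,v)
\end{equation}
from the first end to the second, where $g_I$ is smooth and positive. Thus current flows downhill, as the second law requires. A \emph{library} is a set of channels closed under positive multiples and under reversal, $I(u,v)\mapsto-I(v,u)$.

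A \emph{network} is a finite graph with a channel from the library on each edge. Parallel edges are allowed. Some nodes are clamped, either as inputs or as fixed references. Each of the $n$ free nodes is joined by a path to a clamped node and obeys
\begin{equation}\label{eq:dyn}
C_\alpha(\mu_\alpha)\,\dot\mu_\alpha=-I_\alpha(\mu),
\end{equation}
where $I_\alpha$ is its total outgoing current and the capacity $C_\alpha$ is smooth and positive.

The network operates at \emph{driving} $\Delta>0$ if all clamped potentials lie in $X=[0,\Delta]$. Every steady state then lies in $X^n$. Indeed, a free node of maximal potential can be balanced only if all its neighbours have the same potential, so the maximum is attained at a clamped node, and likewise the minimum. Hence a particle crossing the network dissipates a free energy of at most $\Delta$. By Eq.~\eqref{eq:channel}, every cube $[-r,\Delta+r]^n$ with $r\ge0$ is forward invariant.

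We measure cost by $\Delta$ because the model admits no lower bound on power. Multiplying all currents and capacities by one factor rescales the entropy production rate and leaves every trajectory unchanged.

\subsection{Universal approximation with one NDC edge}

Suppose that a network has a unique steady state for every input $x\in X^d$. The potential of an output node then defines a map $X^d\to X$. We call a function \emph{computable} if it is a uniform limit of such maps. Neither inputs nor outputs are rescaled.

The library \emph{has NDC on $X$} if $\partial_2I(u,v)>0$ for some channel $I$ and some $u,v\in X$. By reversal, one may equivalently ask for $\partial_1I(u,v)<0$. We assume that two kinds of ordinary channel are available.

\begin{description}
\item[(P)] The library contains channels $P$ and $Q$ such that on $X^2$ both have $\partial_1>0$ and $\partial_2<0$, and $g_P(u,u)/g_Q(u,u)$ is strictly monotone on $X$.
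\end{description}

\begin{theorem}[Expressivity]\label{thm:expr}
Assume \emph{(P)}, and let $f\colon X^d\to X$.

\emph{(a)} If the library has no NDC on $X$, then $f$ is computable if and only if it is continuous and non-decreasing in each input.

\emph{(b)} If the library has NDC on $X$, then $f$ is computable if and only if it is continuous. All edges but one can be multiples of $P$ or $Q$, for any number of outputs.

In both cases the approximating networks can be chosen to relax exponentially from every state in $X^n$, whatever their capacities.
\end{theorem}

\textit{Proof sketch.} The difficulty is to obtain gain from passive channels. A weak edge to a reference displaces a signal slightly. A divider made of $P$ and $Q$ multiplies this displacement by a factor that depends on the signal. Repeated division shapes the displacement into any profile, and many small displacements compose into a sharp threshold. Thresholds then give all monotone functions. Finally, one NDC edge produces a signal $\phi(x)$ that decreases in every input, and every function of $x$ is a monotone function of $(x,\phi(x))$. The proof is in Appendix~\ref{app:expr}.

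Part (a) gives unbounded gain at arbitrarily small driving. This is impossible for the resistor networks of Ref.~\cite{vW}, whose maps are $1$-Lipschitz in the maximum norm.

\subsection{Global relaxation}

Networks with NDC in general have neither an order structure nor a potential function. We replace these by a condition on the linear response, formulated on a compact interval $X'$.

\begin{description}
\item[(S)] There are $\varepsilon>0$ and a continuous function $\omega>0$ on $X'$ with the following property. Take any network with clamped potentials in $X'$, any steady state $\mu$, and any variation $\delta\mu$ that vanishes at the clamped nodes. Let $\delta I_\alpha$ be the resulting first-order change of $I_\alpha$, and put $\xi_\alpha=\omega(\mu_\alpha)\delta\mu_\alpha$. Then
\begin{equation}\label{eq:S}
\sum_\alpha\xi_\alpha\,\delta I_\alpha\ge\varepsilon\!\!\sum_{e=(\alpha,\beta)}\!\!g_e(\mu_\alpha,\mu_\beta)(\xi_\alpha-\xi_\beta)^2 .
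\end{equation}
\end{description}

For $\omega=1$ the left-hand side is the excess entropy production of Ref.~\cite{GP}. For a single network, Eq.~\eqref{eq:S} only describes the neighbourhood of a steady state. Imposed on all networks of a library, it controls all trajectories.

\begin{theorem}[Relaxation]\label{thm:relax}
Suppose that \emph{(S)} holds on an interval $X'$ containing $X$ in its interior. Then every network with constant clamped potentials in $X$ has exactly one steady state. It is linearly stable and attracts every initial state in $\mathbb R^n$.
\end{theorem}

\textit{Proof sketch.} Given a trajectory, we make one copy of each node for each level of its potential. We connect two copies in proportion to the time for which the two levels occur together. A potential crosses each level as often upwards as downwards, so the currents at each copy nearly balance. The trajectory has thus become an approximate steady state of the larger network. The original steady state gives an exact one, and (S) forces the two to agree. The proof is in Appendix~\ref{app:relax}.

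\section{Physical realizations}

\subsection{Physical setup}

\emph{Enzymatic networks.} For an integer $m\ge2$, the library consists of the channels
\begin{equation}\label{eq:enz}
I(u,v)=\frac{e^u-e^v}{D(e^u,e^v)},
\end{equation}
where $D\ne0$ is any polynomial of degree at most $m$ with non-negative coefficients. By the Haldane relation, the Michaelis--Menten and substrate-inhibition laws of Ref.~\cite{LB} belong to the case $m=2$. So do first-order reactions and diffusion between compartments.

\emph{Quantum dot networks.} For $B\ge1/2$, the library consists of the single-level dots of Ref.~\cite{LB},
\begin{equation}\label{eq:dot}
I(u,v)=\frac{\gamma}{1+e^{E-u}}-\frac{\gamma}{1+e^{E-v}},\quad E=a+b(u-v),
\end{equation}
with $\gamma>0$, $a\in\mathbb R$ and electrostatic shift $|b|\le B$. We include the rescaled limits $a\to\pm\infty$, which are $\gamma(e^u-e^v)e^{-b(u-v)}$ and $\gamma(e^{-v}-e^{-u})e^{b(u-v)}$.

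Both libraries are invariant under a common shift of all potentials. They satisfy (P) with $P=e^u-e^v$, and with $Q=1-e^{v-u}$ for enzymes and $Q=e^{-v}-e^{-u}$ for dots.

\subsection{The three phases}

A \emph{hyperbolic attractor} is a compact, asymptotically stable, uniformly hyperbolic invariant set of a smooth flow in some $\mathbb R^k$. Examples are finite collections of linearly stable fixed points and limit cycles, and uniformly hyperbolic chaotic attractors. Two attractors are \emph{equivalent} if a homeomorphism maps the oriented orbits of one onto those of the other.

\begin{theorem}[Thresholds]\label{thm:main}
Define $\Delta_1<\Delta_2$ by
\begin{align*}
\text{enzymes:}&\quad \Delta_1=\ln\frac{m}{m-1},&\Delta_2&=2\ln\frac{m+1}{m-1},\\
\text{dots:}&\quad \Delta_1=\ln\frac{B+1}{B},&\Delta_2&=2\ln\frac{B+1}{B}.
\end{align*}

\emph{(i)} For $0<\Delta\le\Delta_1$, the computable functions $X^d\to X$ are exactly the continuous non-decreasing ones. For $\Delta>\Delta_1$, they are exactly the continuous ones, and one NDC edge suffices.

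\emph{(ii)} For $\Delta<\Delta_2$, every network has, for every input, a unique steady state. It is linearly stable and globally attracting.

\emph{(iii)} For $\Delta>\Delta_2$, a single free node can be bistable. Every hyperbolic attractor is equivalent to an attractor of some network with constant clamped potentials.
\end{theorem}

\textit{Proof sketch.} The value $\Delta_1$ is the infimum of the potential drops at which a channel can show NDC, so (i) follows from Theorem~\ref{thm:expr}. Above $\Delta_1$, individual edges can contribute negatively to Eq.~\eqref{eq:S}. We correct each contribution by a term whose sum over the network vanishes by current conservation. An explicit choice of this term makes every corrected contribution non-negative up to $\Delta_2$, and Theorem~\ref{thm:relax} gives (ii). Above $\Delta_2$, two edges to references can give a node a negative conductance at zero net current. This allows us to build arbitrary linear couplings and squaring elements, and from them arbitrary vector fields. The proofs are in Appendices~\ref{app:thr} and~\ref{app:dyn}.

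The limiting channels only simplify the formulas. The networks that we construct tolerate $C^1$-small changes of their channels, so finite parameters suffice. For $m=2$, the rate laws of Ref.~\cite{LB} therefore already attain both thresholds. In particular, $P$ and $Q$ can be replaced by Michaelis--Menten enzymes or by dots with $b=0$, which never show NDC.

\subsection{Consequences for cost and training}

Part (i) answers the question of Ref.~\cite{LB}, with cost measured per particle. Full expressivity has a positive cost, which does not grow with the number of inputs, the target function or the accuracy. The value $\ln2$ reflects the two binding sites of the enzyme and is unrelated to Landauer erasure. The value $\ln9$ is also the onset of bistability in the one-variable Schl\"ogl model~\cite{Schlogl}. Part (ii) shows that, among inhibited enzymes, no network of any size improves on a single node.

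For training, one can confine inputs and references to a window with $\Delta_1<\Delta<\Delta_2$. No continuous target is lost. For every choice of channels the steady state is unique and its Jacobian is invertible. The network map is therefore smooth in its parameters, and the adjoint equation used for implicit differentiation in Ref.~\cite{LB} always has a unique solution.

\section{Conclusions}

We found the exact driving at which thermodynamic networks become universal approximators, and the strictly larger driving at which they can first retain information about their past. At the second threshold, bistability, oscillations and chaos all become possible at once.

The results concern the deterministic, isothermal model. We do not treat the dynamics at the single value $\Delta=\Delta_2$, or the second threshold for dots with $B<1/2$. Our constructions use many nodes and widely separated conductances, and the attractors in (iii) may have small amplitude. The size and power needed for a given accuracy in the presence of fluctuations remain to be determined.

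\onecolumngrid
\appendix
\section*{Supplementary Information}

\section{Classification of the computable functions}\label{app:expr}

In this Appendix we prove Theorem~\ref{thm:expr}. We build the required functions from ideal feed-forward circuits, after showing that networks reproduce such circuits.

\subsection{Setting}

A \emph{gate} is an equation
\[
H(y,z):=\sum_{i=1}^kI_i(y,z_i)=0,
\]
with channels $I_i$ from the library, such that $\partial_yH>0$ on $X^{k+1}$. Since $H(0,z)\le0\le H(\Delta,z)$, it has a unique solution $y\in X$, which is smooth in $z$. A \emph{circuit} is a finite sequence of gates whose arguments are inputs, constants in $X$, or outputs of earlier gates.

Let $\mathcal F$ be the class of uniform limits of functions computed by circuits that use only multiples of $P$ and $Q$. It contains the constants and the coordinate functions, and it is closed under composition. All its members are continuous and non-decreasing.

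\subsection{Lemmas and proof}

The first lemma uses a geometric scaling of the conductances, as in Ref.~\cite{SM}.

\begin{lemma}\label{lem:circuit}
The gate outputs of a circuit are uniform limits of the steady-state potentials of networks with the same edges, up to positive factors. These networks relax exponentially to a unique steady state from all of $X^n$.
\end{lemma}

\begin{proof}
Assign a free node to the $k$th gate $H_k$, join it to its arguments by the channels of the gate, and multiply these channels by $\eta^k$. The other edges at this node belong to later gates. Hence $\eta^{-k}I_k=H_k+O(\eta)$ in $C^1$, uniformly over states in $X^n$ and inputs in $X^d$.

The Jacobian of $(H_k)$ is bounded and lower triangular, and its diagonal has a positive lower bound. Choosing first $\Lambda$ large and then $\eta$ small, we obtain
\[
\Lambda^k\,\partial_kI_k>\sum_{j\ne k}\Lambda^j\,|\partial_jI_k|\qquad\text{on }X^n\times X^d .
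\]
The invariant cube $X^n$ contains a steady state $\mu^\star$ by Brouwer's theorem. Let $k$ maximize $|\mu_k-\mu_k^\star|/\Lambda^k$. By the mean value theorem, $I_k(\mu)$ has the sign of $\mu_k-\mu^\star_k$ and is at least proportional to it in size. So this maximum decays exponentially along every trajectory, and $\mu^\star$ is unique. Finally $H_k(\mu^\star)=O(\eta)$, and induction on $k$ shows that $\mu_k^\star$ is within $O(\eta)$ of the output of gate $k$.
\end{proof}

The next lemma provides gain. The use of products of $w$ and $1-w$ follows von Neumann's variant of the Stone--Weierstrass theorem~\cite{Jewett}.

\begin{lemma}\label{lem:step}
For $0<\theta<\Delta$, there are functions of one variable in $\mathcal F$ that converge to $0$ on $[0,\theta)$ and to $\Delta$ on $(\theta,\Delta]$, uniformly away from $\theta$.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the set of continuous $v\colon X\to\mathbb R$ for which there are $F_t\in\mathcal F$ with $F_t(x)=x+tv(x)+o(t)$, uniformly as $t\downarrow0$. Equivalently, the uniform distance from $\mathrm{id}+tv$ to $\mathcal F$ is $o(t)$. This set is closed under non-negative multiples and uniform limits. By composition, it is also closed under sums.

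For $r\in X$, the gate $P(y,x)+tP(y,r)=0$ shows that
\begin{equation}\label{eq:seed}
(r-x)\,g_P(x,r)/g_P(x,x)\in\mathcal V .
\end{equation}
Next let $v\in\mathcal V$, with associated maps $F_t$. By Eq.~\eqref{eq:channel}, the gate $P(y,F_t(x))+Q(y,x)=0$ has the output
\[
y=x+t\,w(x)v(x)+o(t),\qquad w(x)=\frac{g_P(x,x)}{g_P(x,x)+g_Q(x,x)} .
\]
Thus $wv\in\mathcal V$. Exchanging $P$ and $Q$ gives $(1-w)v\in\mathcal V$.

By (P), $w$ is injective. Any continuous $h\ge0$ on $X$ can therefore be written as $\tilde h\circ w$, with $\tilde h\ge0$ continuous on $[0,1]$. The Bernstein polynomials $\sum_j\tilde h(j/k)\binom kjw^j(1-w)^{k-j}$ converge uniformly to $h$ and have non-negative coefficients. Hence $hv\in\mathcal V$. Applying this to Eq.~\eqref{eq:seed} with $r=\Delta$ and $r=0$, we find that $\mathcal V$ contains
\[
v(x)=(\Delta-x)\cdot x(x-\theta)_+-x\cdot(\Delta-x)(\theta-x)_+=x(\Delta-x)(x-\theta).
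\]
Let $\Phi_t$ be the flow of this field and $\Lambda$ its Lipschitz constant on $X$. The associated maps satisfy $\|F_t-\Phi_t\|_\infty=o(t)$. So the $k$-fold iterate of $F_{T/k}$ differs from $\Phi_T$ by at most $ke^{\Lambda T}o(T/k)$, which tends to zero as $k\to\infty$. Thus $\Phi_T\in\mathcal F$, and these maps have the stated limit as $T\to\infty$.
\end{proof}

\begin{lemma}\label{lem:mono}
Let $K\subset X^d$ be compact. Let $f\colon K\to X$ be continuous, with $f(x)\le f(x')$ whenever $x,x'\in K$ and $x\le x'$ componentwise. Then $f$ is a uniform limit on $K$ of members of $\mathcal F$.
\end{lemma}

\begin{proof}
Say that a compact set $A$ is \emph{above} a compact set $A'$ if $\min_AF>\max_{A'}F$ for some $F\in\mathcal F$. By Lemma~\ref{lem:step}, $F$ can then be taken arbitrarily close to $\Delta$ on $A$ and to $0$ on $A'$. The output $Y$ of the gate $P(y,z_1)+P(y,z_2)=0$ is continuous and monotone, and
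\[
Y(0,0)<Y(0,\Delta)=Y(\Delta,0)<Y(\Delta,\Delta).
\]
Feeding two such functions $F$ into $Y$ shows that the relation is preserved under finite unions in either argument.

Fix an integer $J$ and put $y_j=j\Delta/J$. If $f(x)>f(x')$, then $x_i>x'_i$ for some $i$, so a small neighbourhood of $x$ is above a small neighbourhood of $x'$. Using compactness in each argument in turn, $\{f\ge y_j\}$ is above $\{f\le y_{j-1}\}$. For $1\le j\le J$, choose $z_j\in\mathcal F$ close to $\Delta$ on the first set and close to $0$ on the second. If either set is empty, a constant will do.

The function $\pi(y)=P(y,0)/[P(y,0)-P(y,\Delta)]$ increases strictly from $0$ to $1$ on $X$. Consider the gate
\[
\sum_{j=1}^J[\pi(y_j)-\pi(y_{j-1})]\,P(y,z_j)=0 .
\]
If its first $k$ arguments equal $\Delta$ and the others equal $0$, it reads $\pi(y)=\pi(y_k)$, so its output is $y_k$. Now let $f(x)\in[y_{k-1},y_k]$. Then $z_j(x)$ is close to $\Delta$ for $j<k$ and close to $0$ for $j>k$. By monotonicity and continuity, the output lies in $[y_{k-1},y_k]$ up to an error that can be made uniformly small. Letting $J\to\infty$ proves the lemma.
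\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expr}]
A unique steady state depends continuously on the input, because its graph is compact. So computable functions are continuous.

(a) Without NDC, the dynamics on $X^n\times X^d$, with the inputs frozen, is cooperative. By the Kamke--M\"uller theorem~\cite{Smith} it preserves the componentwise order, as observed in Ref.~\cite{LB}. The trajectory that starts from $\mu=0$ is therefore non-decreasing in time and in the input. It converges to the steady state, which is thus non-decreasing in the input. The converse follows from Lemmas~\ref{lem:circuit} and~\ref{lem:mono}.

(b) Let $Z$ be a channel with $\partial_2Z(y_0,z_0)>0$, where $y_0,z_0\in X$. For small $t>0$, the equations
\[
P(z,z_0)+t\sum_{i=1}^dP(z,x_i)=0,\qquad P(y,y_0)+tZ(y,z)=0
\]
are gates, and their outputs are uniformly close to $z_0$ and $y_0$. Implicit differentiation gives $\partial z/\partial x_i>0$ and $\partial y/\partial z<0$. So $y=\phi(x)$ is strictly decreasing in each input.

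No two distinct points of the compact set $K=\{(x,\phi(x)):x\in X^d\}$ are comparable. Lemma~\ref{lem:mono} therefore applies to the function $(x,\phi(x))\mapsto f(x)$, for every continuous $f$. The resulting circuit uses $Z$ once, and several outputs can share the signal $\phi$. Lemma~\ref{lem:circuit} turns the circuit into a network.
\end{proof}

\section{From linear response to global relaxation}\label{app:relax}

In this Appendix we prove Theorem~\ref{thm:relax} in four steps.

\medskip\noindent\textbf{Step 1. Uniqueness and linear stability.}
Consider any network with clamped potentials in $X'$. At a steady state, the right-hand side of Eq.~\eqref{eq:S} is positive for $\xi\neq0$, since every free node is connected to a clamped one. Thus the Jacobian $\partial I/\partial\mu$, multiplied on the right by a positive diagonal matrix, has a positive definite symmetric part. In particular its determinant is positive. Moreover, $\sum_\alpha C_\alpha\omega(\mu_\alpha)\delta\mu_\alpha^2$ is a strict Lyapunov function for the linearized dynamics.

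Take a cube $[-r,r]^n$ that contains $(X')^n$ in its interior. The map $I=(I_\alpha)$ has no zero on its boundary, and $\pm I_\alpha\ge0$ on the face $\mu_\alpha=\pm r$. The linear homotopy from $I$ to the identity therefore has no zeros on the boundary, so $I$ has Brouwer degree one. Every zero has index $+1$, so there is exactly one.

\medskip\noindent\textbf{Step 2. Time averages.}
Now fix a network with clamped potentials in $X$, its steady state $\mu^\star$, and any trajectory. The trajectory is bounded, so its empirical distributions over $[0,T]$ converge weakly along some sequence $T\to\infty$. Write $\langle\cdot\rangle$ for expectation under the limit. For each free node $\alpha$ and each continuous function $\theta$,
\begin{equation}\label{eq:cross}
\langle\theta(\mu_\alpha)\,I_\alpha(\mu)\rangle=0,
\end{equation}
because by Eq.~\eqref{eq:dyn} the integrand is the time derivative of the bounded quantity $-\int_0^{\mu_\alpha}\theta(u)C_\alpha(u)\,du$.

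Let $\theta(u)=(u-\Delta)_+-(-u)_+$, which vanishes at the clamped nodes. Summing Eq.~\eqref{eq:cross} over $\alpha$ gives
\[
\sum_{e=(\alpha,\beta)}\big\langle I_e(\mu_\alpha,\mu_\beta)\,[\theta(\mu_\alpha)-\theta(\mu_\beta)]\big\rangle=0 .
\]
Each integrand is non-negative and vanishes only if $\theta(\mu_\alpha)=\theta(\mu_\beta)$. By connectivity, the limit distribution is supported in $X^n$.

We will show that $\langle|\mu-\mu^\star|^2\rangle=0$. The trajectory then enters every neighbourhood of $\mu^\star$, and converges to it by Step 1.

\medskip\noindent\textbf{Step 3. The unfolded network.}
Take a grid $u_i=i\eta$ on $X$, with $\Delta/\eta$ an integer. The functions $\theta_i(u)=(1-|u-u_i|/\eta)_+$ sum to one on $X$. Define
\[
p_{\alpha i}=\langle\theta_i(\mu_\alpha)\rangle,\qquad
p_{\alpha i,\beta j}=\langle\theta_i(\mu_\alpha)\theta_j(\mu_\beta)\rangle,\qquad\text{so that}\quad\sum_jp_{\alpha i,\beta j}=p_{\alpha i}.
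\]
For a clamped node we use a single index $j$, with $\theta_j\equiv1$ and $u_j$ equal to its potential.

The unfolded network has the same clamped nodes, and a free node $(\alpha,i)$ whenever $\alpha$ is free and $p_{\alpha i}>0$. Each edge $e=(\alpha,\beta)$ is replaced by the channels $p_{\alpha i,\beta j}I_e$ from $(\alpha,i)$ to $(\beta,j)$, omitting those of weight zero. These channels belong to the library. Each copy of $\alpha$ is adjacent to a copy of each neighbour of $\alpha$, so it is connected to a clamped node. From here on, all implied constants are independent of $\eta$.

We need three properties of this network. First, the state $\mu^{(0)}_{\alpha i}=\mu^\star_\alpha$ is steady, since the current leaving $(\alpha,i)$ is $p_{\alpha i}I_\alpha(\mu^\star)=0$.

Second, consider the state $\mu^{(1)}_{\alpha i}=u_i$. With the edges at $\alpha$ oriented away from it, the current leaving $(\alpha,i)$ is
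\begin{equation}\label{eq:res}
\sum_{e=(\alpha,\beta)}\sum_j\langle\theta_i(\mu_\alpha)\theta_j(\mu_\beta)\rangle\,I_e(u_i,u_j)
=\langle\theta_i(\mu_\alpha)I_\alpha(\mu)\rangle+O(\eta p_{\alpha i})=O(\eta p_{\alpha i}).
\end{equation}
Here we used Eq.~\eqref{eq:cross}, and that $I_e(u_i,u_j)=I_e(\mu_\alpha,\mu_\beta)+O(\eta)$ wherever $\theta_i(\mu_\alpha)\theta_j(\mu_\beta)>0$.

Third, let $\xi$ be a vector on the unfolded network that vanishes at the clamped nodes. Put $\|\xi\|_\alpha^2=\sum_ip_{\alpha i}\xi_{\alpha i}^2$ and $\|\xi\|^2=\sum_\alpha\|\xi\|_\alpha^2$. The triangle inequality gives $(\|\xi\|_\alpha-\|\xi\|_\beta)^2\le\sum_{i,j}p_{\alpha i,\beta j}(\xi_{\alpha i}-\xi_{\beta j})^2$. Following a path of at most $n$ edges from each $\alpha$ to a clamped node, we obtain
\begin{equation}\label{eq:poincare}
\|\xi\|^2\le n^2\sum_{e=(\alpha,\beta)}\sum_{i,j}p_{\alpha i,\beta j}(\xi_{\alpha i}-\xi_{\beta j})^2 .
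\end{equation}

\medskip\noindent\textbf{Step 4. Comparing the two states.}
Add references at the two endpoints of $X'$, and fix one channel of the library. Its current from any point of $X$ to the lower endpoint is positive, its current to the upper endpoint is negative, and both are bounded away from zero. We can therefore cancel the current in Eq.~\eqref{eq:res} exactly, by one extra edge of strength $O(\eta p_{\alpha i})$ at each node $(\alpha,i)$.

Multiply all the extra edges by $t\in[0,1]$. By Step 1, the resulting network has a unique steady state $\mu^{(t)}$, which is smooth in $t$ by the implicit function theorem. At $t=0$ and $t=1$ it coincides with the states defined in Step 3.

Put $\delta\mu=d\mu^{(t)}/dt$. Differentiating the steady-state equation shows that $-\delta I_{\alpha i}$ is the current of the extra edge at full strength, so $\delta I_{\alpha i}=O(\eta p_{\alpha i})$. Let $g_{\min}>0$ be a lower bound on $(X')^2$ for the functions $g_e$ of the original network. Equations~\eqref{eq:S} and~\eqref{eq:poincare} give
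\[
\frac{\varepsilon g_{\min}}{n^2}\|\xi\|^2\le\sum_{\alpha,i}\xi_{\alpha i}\,\delta I_{\alpha i}\le O(\eta)\sum_{\alpha,i}p_{\alpha i}|\xi_{\alpha i}|\le O(\eta)\sqrt n\,\|\xi\| .
\]
Since $\omega$ has a positive minimum, $\|\delta\mu\|=O(\eta)$. Integrating over $t$ yields $\|\mu^{(1)}-\mu^{(0)}\|=O(\eta)$. Finally,
\[
\langle|\mu-\mu^\star|^2\rangle=\sum_{\alpha,i}\big\langle\theta_i(\mu_\alpha)(\mu_\alpha-\mu_\alpha^\star)^2\big\rangle\le2\|\mu^{(1)}-\mu^{(0)}\|^2+2n\eta^2=O(\eta^2).
\]
The left-hand side does not depend on $\eta$, so it vanishes. This proves Theorem~\ref{thm:relax}. \hfill$\square$

\section{Thresholds for enzymatic and quantum dot networks}\label{app:thr}

In this Appendix we prove parts (i) and (ii) of Theorem~\ref{thm:main}.

\subsection{Setup and notation}

For an edge with end potentials $u$ and $v$, write $c=e^u$, $c'=e^v$ and $V=u-v$. Let $s$ and $s'$ be the values of $\xi=\omega\,\delta\mu$ at its ends. We take $\omega(u)=e^u$ for enzymes and $\omega=1$ for dots. The function $\nu(z)=1/(e^z-1)$ is decreasing and strictly convex for $z>0$.

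For dots we set $m:=2B+1$. On both platforms we then have $m\ge2$ and
\[
\Delta_2=\ln M,\qquad M:=c_*^2,\qquad c_*:=\frac{m+1}{m-1},\qquad\nu(\Delta_2/2)=\frac{m-1}2 .
\]

For enzymes, differentiating Eq.~\eqref{eq:enz} gives
\begin{equation}\label{eq:dIenz}
\delta I=\frac1D\Big[s-s'-(c-c')\Big(\frac{\kappa s}c+\frac{\kappa's'}{c'}\Big)\Big],\qquad\kappa=\frac{c\,\partial_cD}D,\quad\kappa'=\frac{c'\partial_{c'}D}D .
\end{equation}
This is the usual splitting of the response into a thermodynamic and a saturation part~\cite{Noor}. The pair $(\kappa,\kappa')$ is a weighted average of the exponents occurring in $D$, so $\kappa,\kappa'\ge0$ and $\kappa+\kappa'\le m$.

For dots, Eq.~\eqref{eq:dot} can be written as $I=\gamma\sinh(V/2)/[\cosh(V/2)+\cosh\zeta]$, where $\zeta=E-(u+v)/2$. For $V>0$ this gives
\begin{equation}\label{eq:dIdot}
\delta I=I\Big[h(s-s')+\frac\tau2(s+s')\Big],\qquad
h=\frac12\coth\frac V2-\frac{\frac12\sinh(V/2)+b\sinh\zeta}{\cosh(V/2)+\cosh\zeta},\qquad
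\tau=\frac{\sinh\zeta}{\cosh(V/2)+\cosh\zeta}.
\end{equation}
Since $B\ge\max(|b|,1/2)$, we have
\begin{equation}\label{eq:h0}
|\tau|\le1,\qquad h\ge h_0(V):=\tfrac12\coth(V/2)-B=\nu(V)+\tfrac12-B .
\end{equation}
These bounds pass to the limits $a\to\pm\infty$.

\subsection{Onset of NDC}

For enzymes, $\partial_1I=[c-\kappa(c-c')]/D$. This can be negative only if $m(1-e^{-V})>1$, that is, $V>\Delta_1$. For dots with $V>0$, both $\partial_1I=I(h+\tau/2)$ and $-\partial_2I=I(h-\tau/2)$ are at least $I[\nu(V)-B]$. This is non-negative for $V\le\Delta_1$. The case $V\le0$ follows by reversal and continuity.

Conversely, the channels
\begin{equation}\label{eq:Z}
Z=(e^u-e^v)e^{-mu}\quad\text{(enzymes)},\qquad Z=(e^{-v}-e^{-u})e^{-BV}\quad\text{(dots)}
\end{equation}
have $\partial_1Z<0$ whenever $V>\Delta_1$. So each library has NDC on $X$ exactly when $\Delta>\Delta_1$. Theorem~\ref{thm:expr} now gives part (i).

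\subsection{Inequalities for a single edge}

The correction term comes from the following function. The method resembles the construction of discrete Hardy inequalities from concave functions of a harmonic function~\cite{KPP}. Define
\[
\psi(c)=\begin{cases}(c-1)\,c^{-m},&1\le c\le c_*,\\ (M-c)\,c_*^{-m-1},&c_*\le c\le M,\end{cases}
\qquad\text{and}\qquad\varphi=\psi'/\psi\quad\text{on }(1,M).
\]

\begin{lemma}\label{lem:psi}
For $0\le\kappa\le m$, the function $c^\kappa\psi(c)$ is $C^1$ and concave on $[1,M]$. For all $c,c'\in(1,M)$, the numbers
\[
T_1=1-(c-c')\big[\kappa/c+\varphi(c)\big],\qquad T_2=1+(c-c')\varphi(c')
\]
are positive and satisfy $T_1T_2\ge(c'/c)^\kappa$.
\end{lemma}

\begin{proof}
At $c_*$, both pieces of $\psi$ have the value $(c_*-1)c_*^{-m}$ and the slope $-c_*^{-m-1}$. Put $j=m-\kappa$. On the first piece, the second derivative of $c^\kappa\psi$ is $jc^{-j-2}[j(c-1)-(c+1)]$. It is non-positive because $m(c-1)\le c+1$ for $c\le c_*$. On the second piece, it is a positive multiple of $\kappa[\kappa(M-c)-(M+c)]$. This is non-positive because $m(M-c)\le M+c$ for $c\ge c_*$.

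A concave function lies below its tangents. For $c^\kappa\psi$ at $c$, this gives $T_1\ge(c'/c)^\kappa\psi(c')/\psi(c)$. For $\psi$ at $c'$, it gives $T_2\ge\psi(c)/\psi(c')$.
\end{proof}

\begin{lemma}\label{lem:enz}
Let $c,c'\in(1,M)$, and let $\kappa,\kappa'\ge0$ with $\kappa+\kappa'\le m$. Then for all real $s,s'$,
\[
(s-s')^2-(c-c')\Big(\frac{\kappa s}c+\frac{\kappa's'}{c'}\Big)(s-s')\ge(c-c')\big[\varphi(c)s^2-\varphi(c')s'^2\big].
\]
\end{lemma}

\begin{proof}
The claim is affine in $(\kappa,\kappa')$ and symmetric under exchange of the two ends. So we may take $\kappa'=0$ and $\kappa\in\{0,m\}$, with $c$ and $c'$ in either order. Put $r=1-c'/c$. The difference of the two sides is $T_1s^2-2T_3ss'+T_2s'^2$, where $T_3=1-\kappa r/2$. We must show that $T_1T_2\ge T_3^2$.

For $\kappa=0$ this is Lemma~\ref{lem:psi}. For $\kappa=m$ and $T_3\ge0$, it follows from that lemma and Bernoulli's inequality $(1-r)^{m/2}\ge1-mr/2$. This settles the case $m=2$.

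If $T_3<0$, then $m>2$ and $c>c/c'>m/(m-2)$. The last number exceeds both $c_*$ and $m^2/(m-1)^2$. Hence $\varphi(c)=-1/(M-c)$ and $T_1=(M-c')/(M-c)-mr$. Concavity and $\psi(M)=0$ give $\varphi(c')\ge-1/(M-c')$, so $T_2\ge(M-c)/(M-c')$. Therefore
\[
T_1T_2\ge1-mr+\frac{mc\,r^2}{M-c'}\ge1-mr+\frac{m^2r^2}4=T_3^2,
\]
where we used $m(M-c')\le m(M-1)=4m^2/(m-1)^2\le4c$.
\end{proof}

For dots, put $\chi(u)=B+e^u\varphi(e^u)$. Explicitly,
\[
\chi(u)=\nu(u)-B\quad(0<u\le\Delta_2/2),\qquad\chi(u)=B-\nu(\Delta_2-u)\quad(\Delta_2/2\le u<\Delta_2).
\]

\begin{lemma}\label{lem:dot}
Let $0<v<u<\Delta_2$ and $|\tau|\le1$. Then for all real $s,s'$,
\[
h_0(u-v)\,(s-s')^2+\frac\tau2(s^2-s'^2)\ge\chi(u)s^2-\chi(v)s'^2 .
\]
\end{lemma}

\begin{proof}
The claim is affine in $\tau$ and invariant under $(u,v,s,s',\tau)\mapsto(\Delta_2-v,\Delta_2-u,s',s,-\tau)$. So we may take $\tau=1$. The difference of the two sides is then $A_1s^2-2h_0ss'+A_2s'^2$, with
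\[
A_1=h_0+\tfrac12-\chi(u)=\frac{c\,T_1}{c-c'},\qquad A_2=h_0-\tfrac12+\chi(v)=\frac{c'\,T_2}{c-c'},
\]
where $T_1$ is taken with $\kappa=2B$. By Lemma~\ref{lem:psi}, both coefficients are positive and $\sqrt{A_1A_2}\ge e^{-BV}/[2\sinh(V/2)]$. We must show that $A_1A_2\ge h_0^2$.

The convex function $k\mapsto e^{kV}$ lies above its secant through $k=\pm\frac12$ at the point $k=-B$. Thus
\[
e^{-BV}\ge(\tfrac12+B)e^{-V/2}+(\tfrac12-B)e^{V/2}=2h_0\sinh(V/2),
\]
which settles the case $h_0\ge0$.

If $h_0<0$, then $\nu(V)<B$. So $V>\Delta_2/2$, and $v<\Delta_2/2<u$. Put $U=\Delta_2-V=v+(\Delta_2-u)$. Convexity gives $\nu(U)+\nu(V)\ge2B$, that is, $\nu(U)-B-\frac12\ge|h_0|>0$. The function
\[
\rho(z)=\frac1{\nu(z)-B-\frac12}=\frac{e^z-1}{1-(B+\frac12)(e^z-1)}
\]
is therefore finite and convex on $[0,U]$. It vanishes at $0$, so it is superadditive. The numbers $Y_i=A_i+|h_0|$ satisfy $Y_1=1+1/\rho(\Delta_2-u)$ and $Y_2=1/\rho(v)$. Hence
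\[
\frac1{Y_1}+\frac1{Y_2}\le\rho(\Delta_2-u)+\rho(v)\le\rho(U)\le\frac1{|h_0|},
\]
and so $A_1A_2-h_0^2=Y_1Y_2-|h_0|(Y_1+Y_2)\ge0$.
\end{proof}

\subsection{Summing over the network}

We verify (S) on $[0,\Delta]$ for every $\Delta<\Delta_2$. By shift invariance it then holds on every interval shorter than $\Delta_2$, and Theorem~\ref{thm:relax} gives part (ii). At a steady state, any numbers $f_\alpha$ satisfy
\begin{equation}\label{eq:null}
\sum_{e=(\alpha,\beta)}I_e\,\big(f_\alpha\xi_\alpha^2-f_\beta\xi_\beta^2\big)=\sum_\alpha f_\alpha\xi_\alpha^2I_\alpha=0,
\end{equation}
because $I_\alpha=0$ at free nodes and $\xi_\alpha=0$ at clamped ones. The left-hand side of Eq.~\eqref{eq:S} is the sum of $(s-s')\delta I$ over all edges.

\medskip\noindent\emph{Enzymes.} As $e^\Delta<M$, there are $\sigma\in(0,1)$ and $\lambda>0$ such that $\hat c=\lambda(c-\sigma)$ maps $[1,e^\Delta]$ into $(1,M)$. Put $\varepsilon_0=\sigma e^{-\Delta}$. Then
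\[
(c-c')\frac\kappa c=(1-\varepsilon_0)(\hat c-\hat c')\frac{\hat\kappa}{\hat c},\qquad\hat\kappa=\kappa\,\frac{1-\sigma/c}{1-\varepsilon_0}\in[0,\kappa],
\]
and the same holds for $\kappa'/c'$. Equation~\eqref{eq:dIenz} and Lemma~\ref{lem:enz}, applied to the hatted quantities, give
\[
(s-s')\delta I\ge\frac{\varepsilon_0}D(s-s')^2+(1-\varepsilon_0)\lambda\,I\,\big[\varphi(\hat c)s^2-\varphi(\hat c')s'^2\big].
\]
The last term sums to zero by Eq.~\eqref{eq:null}. Since $g_I\le e^\Delta/D$, condition (S) holds with $\varepsilon=\varepsilon_0e^{-\Delta}$.

\medskip\noindent\emph{Dots.} Choose $\lambda>1$ and $\sigma>0$ such that $\hat u=\lambda u+\sigma$ maps $[0,\Delta]$ into $(0,\Delta_2)$. The function $V[h_0(V)-h_0(\lambda V)]$ is positive on $(0,\Delta]$ and tends to $1-1/\lambda$ as $V\to0$. It therefore has a lower bound $\varepsilon\in(0,1)$. Orient each edge so that $V\ge0$. For $V>0$, Eqs.~\eqref{eq:dIdot} and~\eqref{eq:h0} and Lemma~\ref{lem:dot} give
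\[
(s-s')\delta I\ge\varepsilon g_I\,(s-s')^2+I\,\big[\chi(\hat u)s^2-\chi(\hat v)s'^2\big].
\]
This also holds for $V=0$, where $I=0$ and $\delta I=g_I\,(s-s')$. Summing and using Eq.~\eqref{eq:null} proves (S). \hfill$\square$

\section{Dynamics above the second threshold}\label{app:dyn}

In this Appendix we prove part (iii) of Theorem~\ref{thm:main}. Throughout, $\Delta>\Delta_2$.

\subsection{A bistable node}

Feed a node of potential $u$ from a reference at $\Delta$, through the channel $S=P$ for enzymes or $S=Pe^{-BV}$ for dots. Drain it to a reference at $0$ through the channel $Z$ of Eq.~\eqref{eq:Z}. The net inflow is
\begin{equation}\label{eq:pair}
\gamma S(\Delta,u)-Z(u,0)=S(\Delta,u)\big[\gamma-e^{\ell_\Delta(u)}\big],\qquad\ell_\Delta(u):=\ln\frac{Z(u,0)}{S(\Delta,u)} .
\end{equation}
On both platforms $\ell_\Delta$ runs from $-\infty$ to $+\infty$ on $(0,\Delta)$, and
\[
\ell_\Delta'(u)=\nu(u)+\nu(\Delta-u)-(m-1).
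\]
This derivative is strictly convex and diverges at both ends. Its minimum $2\nu(\Delta/2)-(m-1)$ is negative because $\Delta>\Delta_2$, so it has two simple zeros. If $\ln\gamma$ lies strictly between the two critical values of $\ell_\Delta$, there are three steady states, and the outer two are stable.

\subsection{Arbitrary hyperbolic attractors}

We follow the strategy of realization of vector fields, developed for parabolic equations and neural networks in Refs.~\cite{Polacik,Vakulenko}. We use two standard facts.

\begin{description}
\item[(F1)] A hyperbolic attractor persists, up to equivalence, under perturbations of the vector field that are $C^1$-small on a neighbourhood of it~\cite{KH}.
\item[(F2)] Consider a smooth system $\dot\xi=F(\xi,y)$, $\epsilon\dot y=H(\xi,y)$. Suppose that $H(\xi,y_0(\xi))=0$ near a closed ball, for a smooth $y_0$, and that all eigenvalues of $\partial_yH$ on this graph have negative real part. For small $\epsilon$ there is a nearby exponentially attracting, locally invariant graph, on which the field is $C^1$-close to $F(\xi,y_0(\xi))$~\cite{Fenichel}. With (F1), a hyperbolic attractor of this reduced field inside the ball gives an equivalent hyperbolic attractor of the full system.
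\end{description}

\noindent\textbf{Step 1. Reduction to squares.}
We first show that every hyperbolic attractor occurs, up to equivalence, in a system
\begin{equation}\label{eq:normal}
C_\alpha\dot\xi_\alpha=\sum_\beta L_{\alpha\beta}\xi_\beta+l_\alpha-q_\alpha\xi_\alpha^2,\qquad C_\alpha>0,\quad q_\alpha\ge0 .
\end{equation}
By (F1), we may assume that the given field is polynomial. A product is a difference of two squares. So the field can be written as $A(\xi,z)$, where $z_j=A_j(\xi,z_1,\dots,z_{j-1})^2$ and the maps $A$ and $A_j$ are affine. Introduce variables $y_j$, and consider instead
\[
\dot\xi=A(\xi,z),\qquad\epsilon\dot y_j=A_j-y_j-\delta y_j^2,\qquad\text{with}\quad z_j:=(A_j-y_j)/\delta .
\]
Now $z_j$ is an affine function of $(\xi,y_1,\dots,y_j)$, so this system has the form~\eqref{eq:normal}.

On a fixed ball and for small $\delta>0$, the fast equations have a smooth equilibrium with $y_j=A_j+O(\delta)$ and $z_j=y_j^2$. Their Jacobian is triangular, with diagonal entries $-1-2\delta y_j<0$. By induction on $j$, the reduced field tends to the given one in $C^1$ as $\delta\to0$. Applying (F1) and then (F2) proves the claim.

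\medskip\noindent\textbf{Step 2. Operating points.}
Choose $\Delta'\in(\Delta_2,\Delta)$, and let $p$ be the larger zero of $\ell'_{\Delta'}$. Then
\[
\ell_{\Delta'}''(p)>0,\qquad\ell_\Delta'(p)<0,\qquad p>\Delta_2/2\ge\Delta_1 .
\]
Using only edges to references, we can give a node near the potential $p$ each of the following inflows, with any positive prefactor.
\begin{itemize}
\item A $P$-edge to $0$ or to $\Delta$ gives a non-zero inflow at $p$, of either sign.
\item A $P$-edge to a reference at $p$ gives zero inflow and negative slope.
\item The pair~\eqref{eq:pair} with $\gamma=e^{\ell_\Delta(p)}$ gives zero inflow and positive slope.
\item The same pair with $\Delta'$ in place of $\Delta$ gives a positive multiple of $-(u-p)^2+O(|u-p|^3)$.
\end{itemize}
Fix $p'\in(0,p-\Delta_1)$, so that $\partial_1Z(p,p')<0$. Take any network of \emph{main} nodes at potential $p$ and \emph{relay} nodes at potential $p'$. By adding $P$-edges to $0$ and $\Delta$, we can make this state steady. Let $L=-\partial I/\partial\mu$ be the resulting matrix. The second and third items let us give $L_{\alpha\alpha}$ any real value at a main node. At a relay, a $P$-edge to a reference at $p'$ makes $L_{\alpha\alpha}$ as negative as we wish. None of these additions changes the off-diagonal entries.

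\medskip\noindent\textbf{Step 3. Arbitrary couplings.}
We now produce arbitrary off-diagonal entries by eliminating auxiliary nodes, which have $l_\alpha=q_\alpha=0$. Eliminating a set of such nodes replaces $L$ by its Schur complement. Suppose that their block of $L$ is stable and that they have a common small capacity. Then, by (F2), the larger system of the form~\eqref{eq:normal} inherits the attractor of the reduced one.

Connect main nodes $\alpha$ and $\beta$ to a relay, through $Z$ and through $W\in\{P,Q\}$ respectively. Let $-\Lambda<0$ be the diagonal entry of the relay. Its elimination contributes
\[
L_{\beta\alpha}=-\partial_2W\,\partial_1Z/\Lambda<0,\qquad L_{\alpha\beta}=-\partial_2Z\,\partial_1W/\Lambda,
\]
with all derivatives taken at $(p,p')$. The ratio $\partial_2W/\partial_1W$ equals $-e^{p'-p}$ for $P$, and $-1$ or $-e^{p-p'}$ for $Q$. So for at least one choice of $W$ the two contributions differ.

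A direct $P$-edge between $\alpha$ and $\beta$ raises both entries by the same amount. Choose it so that the smaller one becomes zero. This leaves a positive coupling in one direction only. By rescaling the whole element or exchanging its ends, we can give it any strength and either direction.

For a negative one-way coupling from $\alpha$ to $\beta$, add two main nodes $\alpha'$ and $\beta'$. Join them by a relay, so that $L_{\beta'\alpha'}<0$, and add positive one-way couplings $L_{\alpha'\alpha}$ and $L_{\beta\beta'}$. After the relays have been eliminated, let both new nodes have the diagonal entry $-\Lambda'$, with $\Lambda'$ large. Their block is stable, and eliminating it contributes
\[
L_{\beta\alpha}=\frac{L_{\beta\beta'}L_{\beta'\alpha'}L_{\alpha'\alpha}}{\Lambda'^2-L_{\alpha'\beta'}L_{\beta'\alpha'}}<0,\qquad L_{\alpha\beta}=0 .
\]
The magnitude is set freely by $L_{\beta\beta'}$.

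Contributions of separate elements add, and the diagonal entries of main nodes are free. So every real matrix arises after two rounds of elimination. Applying (F2) twice, we find the attractor in a system~\eqref{eq:normal} with two further properties. Its matrix $L$ is the linearization of a network at a steady state $\mu^\star$, and $q_\alpha$ and $l_\alpha$ vanish at the relays.

\medskip\noindent\textbf{Step 4. The nonlinear network.}
Give the nodes of this network capacities equal to $C_\alpha$ at $\mu^\star$, and let $\eta>0$ be small. At each main node, add a $P$-edge of strength $O(\eta)$ whose inflow at $p$ is $\eta l_\alpha$. Add also the last element of Step 2, scaled so that its leading term is $-(q_\alpha/\eta)(u-p)^2$. In the variables $\xi=(\mu-\mu^\star)/\eta$, the total inflow at node $\alpha$ is
\[
\eta\Big[\sum_\beta L_{\alpha\beta}\xi_\beta+l_\alpha-q_\alpha\xi_\alpha^2\Big]+O(\eta^2),
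\]
with the error measured in $C^1$ on bounded sets. The network dynamics~\eqref{eq:dyn} therefore converges in $C^1$ to Eq.~\eqref{eq:normal} as $\eta\to0$. By (F1), it has the required attractor for small $\eta$. All references lie in $[0,\Delta]$, which completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

\end{document}
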